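# Empirical coordination at high reliability: a converse result for targets with neutral letters

Claude

*Autonomous unpublished manuscript*

**Abstract.** In empirical coordination, a codebook must contain a word that is jointly $\delta$-typical with the source sequence. Random coding lowers the error on typical source sequences by adding independent codewords. We ask how much a better code can save when $\delta$ is small, $n\delta^2$ is large, and some source letters are *neutral*, meaning that they carry no information about the action.

For independent targets with at least three source letters, only a constant factor can be saved, at every error level. Serving all typical sequences then takes $\Theta(\delta^{-2})$ messages, against $\Theta(\delta^{-1})$ when both alphabets are binary. For targets of any mutual information with three sufficiently rare neutral letters, covering a typical type class takes $\Omega(\delta^{-2})$ times the volume bound. The factor $n$ in the covering lemma is therefore necessary for these targets when $\delta$ is a large constant multiple of $n^{-1/2}$. Finally, for a binary source and an independent uniform action, we find the exact moderate-deviation error exponent of every fixed number of messages.

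## I. Introduction

Empirical coordination, as formulated by Cuff, Permuter and Cover [4], measures the communication needed to give the actions of several agents a prescribed joint type. Massicot, Cervia and Le Treust [1] began its finite blocklength analysis, using the random coding method of Kostina and Verdú [5]. They later proved a converse [2] and identified the second-order term [3]. These two results concern a fixed error probability and generic targets, and leave a remainder of order at least $\log n$ bits.

One step of [1] has no counterpart in these converses. In the proof of [1, Theorem 2], the codebook is enlarged by a factor $\gamma$ so that a typical source sequence is missed with probability at most $e^{-\gamma}$. Taking $\gamma$ of order $n$ removes all such errors, as in the classical covering lemma [6], [7]. The converses of [2], [3] add up the mass covered by each codeword, so they cannot tell whether this enlargement is needed. That requires a proof that codewords must overlap.

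The closest results of this kind concern balancing families, which correspond to independent uniform targets. Knuth's construction [8] is optimal for binary words by a theorem of Alon, Bergmann, Coppersmith and Odlyzko [9]. Alon, Kumar and Volk [10] treat approximate bisection of words of fixed weight, and Srinivasan [12] treats exact bisection of most such words. For larger alphabets, Hegedűs [11] gives a lower bound linear in $n$ for exact orthogonality.

This article proves that overlap is unavoidable for targets with neutral letters, a class excluded by the genericity assumption of [2], [3]. A perturbation of a distribution on three letters is a complex number, and each codeword can only serve perturbations lying in a thin complex plank. We adapt the proofs of Ball's complex plank theorem [13]–[15] to find a bounded perturbation outside all these planks. Spencer's entropy method [17] then turns it into many uncovered sequences.

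### A. Notation

The alphabets $\mathcal U,\mathcal V$ are finite, with at least two letters each. The target $P=P_{UV}$ has marginals of full support. We write $\log$ for the logarithm in base 2, $\ln$ for the natural logarithm, and $[N]=\{1,\dots,N\}$.

As in [1], a pair $(u^n,v^n)$ with empirical distribution $\hat P$ is *jointly typical* if $\|\hat P-P\|_\infty\le\delta$ and $\operatorname{supp}\hat P\subseteq\operatorname{supp}P$. An $n$-type $T$ on $\mathcal U$ is *admissible* if $\|T-P_U\|_\infty\le\delta/4$. This includes every source type considered in [1, Lemma 2]. A letter $u$ is *neutral* if $P_{V|u}=P_V$.

Unless stated otherwise, the positive constants $c,C$ and those implicit in $O(\cdot)$ and $\asymp$ depend only on $P$.

### B. Formulation of the problem

A code is specified by its codebook $\mathcal C\subseteq\mathcal V^n$. It *misses* $u^n$ if no codeword is jointly typical with $u^n$. Sufficiently atypical source sequences are missed by every code, so we first measure the error on typical ones.

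**Definition 1.** Let $U^n$ be uniform over the sequences of type $T$. We denote by $\mathsf M(T,\delta,\epsilon)$ the least size of a codebook that misses $U^n$ with probability at most $\epsilon$. We also set
$$
\Pi\triangleq\max_{v^n}\mathbb P[(U^n,v^n)\text{ is jointly typical}],\qquad
\Lambda\triangleq\min\Big\{\ln\frac1\epsilon,\ n\ln|\mathcal U|\Big\}.
$$

The volume bound and the random coding bound read
$$
\frac{1-\epsilon}{\Pi}\le \mathsf M(T,\delta,\epsilon)\le 1+\frac{\Lambda}{\Pi}. \tag{1}
$$
The left inequality is a union bound. For the right one, draw $\lfloor\Lambda/\Pi\rfloor+1$ independent random permutations of a maximizing word. The expected missed fraction is below $e^{-\Lambda}=\max\{\epsilon,|\mathcal U|^{-n}\}$, and a missed fraction below $|\mathcal U|^{-n}$ is zero.

We work under the conditions
$$
T\text{ admissible},\qquad \delta\le 1/C_0,\qquad n\delta^2\ge C_0,\qquad 0\le\epsilon\le\tfrac12, \tag{2}
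$$
where $C_0$ is a sufficiently large constant depending on $P$. The conditions on $\delta$ hold for large $n$ under the $\delta$-convention of [1], namely $\delta_n\to0$ and $n\delta_n^2\to\infty$.

**Theorem 1.** *Let $P=P_UP_V$ and assume (2).*

*(i) If $|\mathcal U|\ge3$, then*
$$
\mathsf M(T,\delta,\epsilon)\asymp 1+\frac{\Lambda}{n\delta^2}.
$$

*(ii) If $|\mathcal U|=|\mathcal V|=2$, then*
$$
\mathsf M(T,\delta,\epsilon)\asymp 1+\min\Big\{\frac{\Lambda}{n\delta^2},\frac1\delta\Big\}.
$$

*If $|\mathcal U|=2<|\mathcal V|$, the upper bound of (i) and the lower bound of (ii) hold.*

**Remark 1.** The upper bound in (i) comes from the i.i.d. codebook of [1], which is thus optimal to within $O(1)$ bits at every error level. At $\epsilon=0$ the optimal message length is $2\log(1/\delta)+O(1)$ in case (i) and $\log(1/\delta)+O(1)$ in case (ii). For uniform marginals, the latter statement is essentially known [8]–[10]. When $|\mathcal U|=2<|\mathcal V|$, our bounds match for $\epsilon\ge e^{-n\delta}$, and we leave smaller $\epsilon$ open.

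The next result allows positive mutual information.

**Theorem 2.** *Let $P$ have three neutral letters, each of probability at most $1/(8|\mathcal U|)$. Under (2),*
$$
\mathsf M(T,\delta,\epsilon)\ge\frac{c}{n\delta^2}\cdot\frac{\Lambda}{\Pi}.
$$
*In particular, $\mathsf M(T,\delta,0)\ge c/(\delta^2\Pi)$. With two such letters instead of three, $\mathsf M(T,\delta,\epsilon)\ge (c/\Pi)\min\{\Lambda/(n\delta^2),1/\delta\}$.*

**Remark 2.** With three such letters, no code improves on the random coding bound in (1) by more than $\log(n\delta^2)+O(1)$ bits. Under the $\delta$-convention, this quantity may grow arbitrarily slowly. For $n\delta^2=C_0$ we obtain $\mathsf M(T,\delta,0)\asymp n/\Pi$.

Theorems 1 and 2 condition on a typical source, and do not refine the fixed-$\epsilon$ expansion of [3]. Our last result uses the original criterion of [1], in which $U^n$ is i.i.d. and atypical source sequences also count. Let $\epsilon_n^*(M)$ be the least error probability with $M$ messages, and let $\mathsf R(n,\epsilon)$ be the least rate with error at most $\epsilon$.

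**Theorem 3.** *Let $U$ be Bernoulli$(p)$ with $0<p<1$, and let $V$ be uniform on $\ell\ge2$ letters and independent of $U$. Under the $\delta$-convention, for every fixed $M\ge1$,*
$$
\lim_{n\to\infty}\frac{-\ln\epsilon_n^*(M)}{n\delta_n^2}
=E_M\triangleq\frac{\ell^2}{2p(1-p)}\cdot\frac{M}{M+\ell-1}.
$$
*Hence, if $E_{M-1}<E<E_M$, then $\mathsf R(n,e^{-En\delta_n^2})=\frac1n\log M$ for all large $n$.*

### C. A numerical example

For two independent uniform bits, [1, Theorem 2] allows $4(n+1)^{10}$ messages and requires $\epsilon>5e^{-n\delta^2/8}$. The true exponents are as follows.

| $M$ | 1 | 2 | 3 | 7 | $M\to\infty$ |
|---|---|---|---|---|---|
| $E_M$ | 4 | 16/3 | 6 | 7 | 8 |

For an example at positive rate, let $V$ be a uniform bit. Let $U$ be one of three erasure symbols, each with probability $1/40$ independently of $V$, and let $U=V$ otherwise. Then $I=I(U;V)=37/40$ bits. Take $n$ divisible by 80, $T=P_U$ and $N=3n/40$.

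A word with $(n-N)/2+b$ ones agrees with the unerased source symbols with probability $\binom Nb/\binom n{(n-N)/2+b}$. Comparing consecutive terms shows that this is largest at $b=N/2$. For that $b$ and under (2), agreement implies joint typicality with conditional probability at least $1/2$, by Chebyshev's inequality. Hence $\Pi\asymp2^{-nI}$.

Now take $\delta_n=\frac15\sqrt{\ln n/n}$, one of the thresholds plotted in [1]. By (1), any fixed $\epsilon\in(0,\frac12]$ costs $nI+O(1)$ bits. By Theorem 2 and (1),
$$
nI+\log n-\log\log n-O(1)\le\log\mathsf M(T,\delta_n,0)\le nI+\log n+O(1).
$$

## II. Proof of Theorems 1 and 2

### A. Further useful notation

For $f,g:[N]\to\mathbb C$, we write $\langle f,g\rangle=\frac1N\sum_t f(t)g(t)$, without conjugation, and $\|f\|_2^2=\langle f,\bar f\rangle$. The Euclidean norm of a vector is $|\cdot|$. For a sequence $x^N$ and a set $B\subseteq[N]$, the vector $\nu_B(x^N)$ lists the number of occurrences of each letter at the positions in $B$.

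Let $\mathcal E$ be a set of neutral letters. The *skeleton* of $u^n$ is obtained by replacing each letter of $\mathcal E$ by a star. A word $v^n$ is a *candidate* for a skeleton if it is jointly typical with some sequence of type $T$ having that skeleton. For $U^n$ uniform of type $T$, define
$$
\Pi_{\mathcal E}\triangleq\max_{v^n}\mathbb P[v^n\text{ is a candidate for the skeleton of }U^n].
$$
Then $\Pi\le\Pi_{\mathcal E}\le1$.

### B. Proof of Theorems 1 and 2

Both converses follow from the next bound, which is proved in Section II-E.

**Theorem 4.** *Let $\mathcal E$ consist of $k\in\{2,3\}$ neutral letters, and assume (2). There is a constant $C$ such that every codebook of size $M$ with $M\Pi_{\mathcal E}\le\delta^{1-k}/C$ misses a uniform sequence of type $T$ with probability at least*
$$
\tfrac12\exp(-Cn\delta^2M\Pi_{\mathcal E}).
$$

*Lower bounds.* If $\epsilon\le1/4$, then $\ln\frac1{2\epsilon}\ge\Lambda/2$, so Theorem 4 gives
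$$
\mathsf M(T,\delta,\epsilon)\,\Pi_{\mathcal E}\ge c\min\Big\{\frac{\Lambda}{n\delta^2},\ \delta^{1-k}\Big\}. \tag{3}
$$
If $\epsilon>1/4$, then $\Lambda\le n\delta^2$, and (3) follows from (1). When $k=3$, the second term of the minimum can be dropped after adjusting $c$, because $\Lambda\le n\ln|\mathcal U|$.

For an independent target, every letter is neutral. The lower bounds of Theorem 1 then follow from $\Pi_{\mathcal E}\le1$ and $\mathsf M\ge1$. Theorem 2 follows from (3) and the inequality $\Pi_{\mathcal E}\le C\Pi$ of Lemma 5 below.

*Upper bound for independent targets.* Fix $u^n$ of admissible type, and draw a word i.i.d. from $P_V$. Each count $n\hat P(u,v)$ has mean within $n\delta/4$ of $nP(u,v)$. By Hoeffding's inequality, joint typicality fails with probability at most
$$
2|\mathcal U||\mathcal V|e^{-9n\delta^2/8}\le e^{-n\delta^2}.
$$
As in the proof of (1), $\lfloor\Lambda/(n\delta^2)\rfloor+1$ independent words suffice.

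*Upper bound for binary alphabets.* We use the sliding argument familiar from [8], [9]. Let $w=\lfloor nP_V(1)\rfloor$ and $s=\lfloor n\delta/2\rfloor$. The codewords are the indicators of the cyclic windows $\{i+1,\dots,i+w\}$, for the multiples $i$ of $s$ in $[0,n)$. There are at most $3/\delta$ of them.

Over all $n$ shifts, the number of ones of $u^n$ in the window has average $wT(1)$, and it changes by at most one per shift. For some codeword it is therefore within $s$ of $wT(1)$. The marginal types are fixed, so each of the four joint counts is within $s+1+n\delta/4\le n\delta$ of its target. ∎

These constructions do not depend on $T$, and the converses hold for each admissible $T$. Thus Theorem 1 also holds for an i.i.d. source conditioned on having an admissible type.

### C. Avoiding a list of codewords

The first lemma is a complex plank bound in the supremum norm. Maximizing a product of linear forms is the method of Ball [13] and Ortega-Moreno [14], and the Gaussian weight is taken from Glazyrin, Karasev and Polyanskii [15]. Here the weight also leaves room to perturb the maximizer inside the polydisc. Bounded solutions of plank problems go back to Nazarov [16], under a Bessel-type hypothesis that arbitrary codewords need not satisfy.

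**Lemma 1.** *Let $g_1,\dots,g_L:[N]\to\mathbb R$ satisfy $|g_m(t)|\ge\kappa>0$ for all $m,t$. There is $f:[N]\to\mathbb C$ with $\|f\|_\infty\le1$ such that $|\langle f,g_m\rangle|\ge\kappa/(7\sqrt L)$ for all $m$.*

*Proof.* Let $f$ maximize
$$
F(f)=e^{-2L\|f\|_2^2}\prod_{j=1}^L|\langle f,g_j\rangle|
$$
subject to $\|f\|_\infty\le1$. The maximum is positive, since none of the linear forms is zero. The derivative of $s\mapsto\ln F(sf)$ at $s=1$ is nonnegative, which gives $\|f\|_2\le1/2$.

Fix $m$ and put $\xi=(1-|f|)\operatorname{sgn}(g_m)$. Then $\langle\xi,g_m\rangle\ge\kappa/2$, and $\|f+z\xi\|_\infty\le1$ for all complex $z$ with $|z|\le1$. The entire function
$$
H(z)=e^{-4Lz\langle\xi,\bar f\rangle}\prod_{j=1}^L\frac{\langle f+z\xi,g_j\rangle}{\langle f,g_j\rangle}
$$
satisfies $H(0)=1$. For $|z|\le r\triangleq1/(2\sqrt L)$, maximality of $f$ gives
$$
|H(z)|=e^{2L|z|^2\|\xi\|_2^2}\,\frac{F(f+z\xi)}{F(f)}\le\sqrt e.
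$$
By Jensen's formula, every zero of $H$ has modulus at least $r/\sqrt e$. One zero is $-\langle f,g_m\rangle/\langle\xi,g_m\rangle$. Hence $|\langle f,g_m\rangle|\ge\kappa/(4\sqrt{eL})$, and $4\sqrt e<7$. ∎

With two letters, the perturbation must be real. We can then keep the same order of $\ell_2$ norm, at the price of a larger supremum norm. This difference produces the two cases of Theorem 1.

**Lemma 2.** *For any $x_1,\dots,x_N\in\mathbb R^r$, with $r\ge1$, there are $t_0\in[N]$ and $f:[N]\to\mathbb R$ such that*
$$
\frac1N\sum_t f(t)x_t=x_{t_0},\qquad\|f\|_\infty\le r,\qquad\|f\|_2^2\le r.
$$

We also need to pass from distributions to sequences. A union bound would lose a factor $\sqrt{\ln L}$ in the deviation. The following counting form of Spencer's theorem [17] avoids this loss.

**Lemma 3.** *There is an absolute constant $K\ge1$ with the following property. Let $X_1,\dots,X_N$ be independent, with laws $p_1,\dots,p_N$ on $\{1,2,3\}$. Let $B_1,\dots,B_L\subseteq[N]$, where $1\le L\le N$. With probability at least $e^{-KL}$,*
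$$
\Big\|\nu_{B_m}(X^N)-\sum_{t\in B_m}p_t\Big\|_\infty\le K\sqrt N\quad\text{for all }m.
$$

Lemmas 2 and 3 are proved in the Appendix. Together with Lemma 1, they give the main estimate.

**Lemma 4.** *For each $\kappa\in(0,1/2)$ there is $C_\kappa$, depending only on $\kappa$, such that the following holds. Let $k\in\{2,3\}$, and let $\tau$ be an $N$-type on $[k]$ with all entries at least $\kappa$. Let $B_1,\dots,B_L\subseteq[N]$ satisfy $\kappa\le|B_m|/N\le1-\kappa$. Suppose that*
$$
\eta\ge N^{-1/2},\qquad 1\le L\le\eta^{1-k}/C_\kappa.
$$
*Then at least a fraction $\exp(-C_\kappa LN\eta^2)$ of the sequences $x^N$ of type $\tau$ satisfy*
$$
\big\|\nu_{B_m}(x^N)-|B_m|\tau\big\|_\infty>\eta N\quad\text{for all }m. \tag{4}
$$

*Proof.* Put $g_m=\mathbf 1_{B_m}-|B_m|/N$. These functions have mean zero and satisfy $|g_m|\ge\kappa$. If $k=3$, take the function of Lemma 1 and multiply it by $7\sqrt L$. If $k=2$, apply Lemma 2 to the vectors $(g_m(t))_{m\le L}$. In both cases, $|\langle f,g_m\rangle|\ge\kappa$ for all $m$.

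Subtracting the mean of $f$ preserves these inner products. Identify $\mathbb C$ or $\mathbb R$, by a real-linear isometry, with the zero-sum subspace of $\mathbb R^k$. We obtain zero-sum vectors $d_1,\dots,d_N$ with
$$
\sum_td_t=0,\qquad|d_t|\le14L^{1/(k-1)},\qquad\sum_t|d_t|^2\le49LN,\qquad\Big|\sum_{t\in B_m}d_t\Big|\ge\kappa N.
$$

Set $\gamma=8K\eta/\kappa$ and $p_t=\tau+\gamma d_t$. For $C_\kappa$ large, the hypothesis on $L$ gives $\gamma|d_t|\le\kappa$ and $L+1\le N$. In particular, each $p_t$ is a probability distribution.

Let $G$ be the set of sequences that satisfy the conclusion of Lemma 3 for the sets $[N],B_1,\dots,B_L$. Under $\mu=\bigotimes_tp_t$, we have $\mu(G)\ge e^{-2KL}$. The Cauchy–Schwarz inequality gives
$$
\mu(G)^2\le\tau^{\otimes N}(G)\prod_t\Big(1+\gamma^2\sum_j\frac{d_t(j)^2}{\tau(j)}\Big)
\le\tau^{\otimes N}(G)\,e^{49\gamma^2LN/\kappa}.
$$
Since $N\eta^2\ge1$, it follows that $\tau^{\otimes N}(G)\ge\vartheta\triangleq\exp(-C_\kappa LN\eta^2)$ for $C_\kappa$ large.

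The measure $\tau^{\otimes N}$ is a mixture of uniform measures on type classes. Hence $G$ contains at least a fraction $\vartheta$ of some type class, say that of $\tau'$. The constraint for $[N]$ gives $\|N\tau'-N\tau\|_\infty\le K\sqrt N$.

Choose sequences of types $\tau$ and $\tau'$ that differ in at most $2K\sqrt N$ positions, and apply the same uniform random permutation to both. The first becomes a uniform sequence $X^N$ of type $\tau$. With probability at least $\vartheta$ the second falls in $G$, and then, for all $m$,
$$
\big\|\nu_{B_m}(X^N)-|B_m|\tau\big\|_\infty\ge\frac{\gamma\kappa N}{\sqrt3}-3K\sqrt N>\eta N.\qquad∎
$$

### D. Bounding the probability of being a candidate

**Lemma 5.** *Let $\mathcal E$ consist of $k\in\{2,3\}$ neutral letters, each of probability at most $1/(8|\mathcal U|)$. Under (2), $\Pi_{\mathcal E}\le C\Pi$.*

*Proof.* The number of stars is $N=nT(\mathcal E)$. It satisfies $N\asymp n$ and $N\le n/2$.

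Given a skeleton and a word, let $A$ be their table of joint counts in the rows $u\notin\mathcal E$, and let $a_v=\sum_uA(u,v)$. Let $b_v$ be the number of starred positions at which the word equals $v$. For a fixed word with letter counts $a+b$, the random skeleton produces $(A,b)$ with probability
$$
q(A,b)=\frac{\binom Nb\prod_{u\notin\mathcal E}\binom{nT(u)}{A(u,\cdot)}}{\binom n{a+b}}
=\omega(A)\prod_v\frac{(a_v+b_v)!}{b_v!},
$$
where $\omega(A)$ does not depend on $b$.

Call $A$ *good* if it meets the typicality constraints in its rows. By neutrality, a good table satisfies $|a_v-(n-N)P_V(v)|\le|\mathcal U|n\delta$. The vector $b^*=Na/(n-N)$ then satisfies
$$
|b_v^*/N-P_V(v)|\le2|\mathcal U|\delta. \tag{5}
$$
Call $(A,b)$ *central* if $A$ is good and $|b-b^*|\le n\delta/4$.

We first bound the probability of a central pair. Condition on a skeleton that produces one. For $e\in\mathcal E$, the count $n\hat P(e,v)$ is hypergeometric, with mean $nT(e)b_v/N$ and variance at most $n/4$. Moreover,
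$$
\frac{T(e)b_v}N-P(e,v)=\frac{T(e)}N(b_v-b_v^*)+\big(T(e)-P_U(e)\big)\frac{b_v^*}N+P_U(e)\Big(\frac{b_v^*}N-P_V(v)\Big).
$$
Each term has modulus at most $\delta/4$, by centrality, admissibility and (5) respectively. By Chebyshev's inequality, joint typicality fails with conditional probability at most $12|\mathcal V|/(n\delta^2)\le1/2$. Therefore, for every word,
$$
\mathbb P[(A,b)\text{ is central}]\le2\Pi. \tag{6}
$$

We now compare candidates with central pairs. For a candidate, $A$ is good and $b_v=NP_V(v)+O(n\delta)$. Hence $|b-b^*|\le Dn\delta$ for some constant $D\ge1$. On this ball, within the hyperplane $\sum_vb_v=N$, all $a_v$ and $b_v$ are of order $n$. Stirling's formula gives
$$
q(A,b)\asymp\omega(A)\,e^{N-n+\phi(b)},\qquad
\phi(b)=\sum_v\big[(a_v+b_v)\ln(a_v+b_v)-b_v\ln b_v\big].
$$
The gradient of $\phi$ at $b^*$ has equal coordinates. Its Hessian is diagonal, with negative entries $-a_v/(b_v(a_v+b_v))$ of order $1/n$. So there are constants $0<c_1\le c_2$ such that, on the ball,
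$$
c_1|b-b^*|^2/n\le\phi(b^*)-\phi(b)\le c_2|b-b^*|^2/n. \tag{7}
$$

Choose a set $\Sigma$ of zero-sum integer vectors, containing $0$, such that every zero-sum vector of norm at most $Dn\delta$ is within $\sqrt{c_1/c_2}\,n\delta/4$ of $\Sigma$. Since $n\delta$ is large, a grid with $|\Sigma|=O(1)$ does this.

For each candidate pair $(A,b)$, there is $s\in\Sigma$ such that $(A,b+s)$ is central and $\phi(b+s)\ge\phi(b)$. Indeed, take $s=0$ if $(A,b)$ is central. Otherwise take $s$ nearest to $b^*-b$ and use (7). In either case, $q(A,b)\le Cq(A,b+s)$.

Sum this inequality over the candidate pairs of a fixed word. For each $s$, the shifted pairs are distinct and have the same letter counts $a+b+s$. By (6), their total probability is at most $2\Pi$. Hence $\Pi_{\mathcal E}\le2C|\Sigma|\Pi$. ∎

### E. Proof of Theorem 4

Let $L$ be the number of codewords that are candidates for the skeleton of $U^n$. Its mean is at most $M\Pi_{\mathcal E}$, so $L\le2M\Pi_{\mathcal E}$ with probability at least $1/2$. Condition on such a skeleton. If $L=0$, the source is certainly missed, so assume $L\ge1$.

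The source symbols at the $N=nT(\mathcal E)$ starred positions form a uniform sequence $X^N$ of type $\tau=T(\cdot)/T(\mathcal E)$. Fix $v_0\in\mathcal V$, and let $B_m$ be the set of starred positions at which the $m$th candidate equals $v_0$. By admissibility and neutrality,
$$
\frac Nn=P_U(\mathcal E)+O(\delta),\qquad
\tau(e)=\frac{P_U(e)}{P_U(\mathcal E)}+O(\delta),\qquad
\frac{|B_m|}N=P_V(v_0)+O(\delta).
$$
Thus $\tau$ and the sets $B_m$ meet the hypotheses of Lemma 4, with $\kappa$ depending only on $P$.

If the $m$th candidate is jointly typical with $U^n$, each $e\in\mathcal E$ occurs $nP_U(e)P_V(v_0)+O(n\delta)$ times in $B_m$. Consequently,
$$
\big\|\nu_{B_m}(X^N)-|B_m|\tau\big\|_\infty\le C_1\delta N
$$
for a constant $C_1$. We take $C_1$ large enough that $\eta\triangleq C_1\delta\ge N^{-1/2}$.

If $C$ in Theorem 4 is large enough, then $L\le\eta^{1-k}/C_\kappa$. By Lemma 4, all candidates fail with conditional probability at least
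$$
\exp(-C_\kappa LN\eta^2)\ge\exp(-Cn\delta^2M\Pi_{\mathcal E}).
$$
The other codewords fail by definition. Averaging over skeletons proves the theorem. ∎

## III. Exact performance with a fixed number of messages

We now prove Theorem 3, writing $\delta=\delta_n$. Let the codewords be $v_1^n,\dots,v_M^n$, with types $q_1,\dots,q_M$. Let $\hat P_m$ be the joint type of $(U^n,v_m^n)$, and set
$$
Z_m(y)=\frac1n\sum_t(U_t-p)\mathbf 1\{v_{m,t}=y\}=(1-p)\hat P_m(1,y)-p\hat P_m(0,y).
$$
Joint typicality with codeword $m$ implies $|Z_m(y)|\le\delta$ for all $y$. In the other direction,
$$
\hat P_m(1,y)=p\,q_m(y)+Z_m(y),\qquad\hat P_m(0,y)=(1-p)q_m(y)-Z_m(y). \tag{8}
$$

*Achievability.* Let the columns $(v_{1,t},\dots,v_{M,t})$ run cyclically through $\mathcal V^M$, so that $q_m(y)=1/\ell+O(1/n)$. By (8), an error implies that there are letters $y_m$ and signs $s_m$ with $s_mZ_m(y_m)\ge\delta-O(1/n)$ for all $m$. Summing over $m$ gives
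$$
\sum_t(U_t-p)h(t)\ge(1-o(1))Mn\delta,\qquad h(t)=\sum_ms_m\mathbf 1\{v_{m,t}=y_m\}.
$$
Here $|h|\le M$, and
$$
\|h\|_2^2\le\frac M\ell+\frac{M(M-1)}{\ell^2}+o(1)=\frac{M(M+\ell-1)}{\ell^2}+o(1).
$$
Bernstein's inequality and a union bound over the $(2\ell)^M$ choices give $\epsilon_n^*(M)\le\exp(-(E_M-o(1))n\delta^2)$.

*Converse.* A codeword that is jointly typical with no source sequence can be replaced by a balanced word without increasing the error. We may therefore assume that $q_m(y)=1/\ell+O(\delta)$ for all $m,y$.

The vectors $x_t=(\mathbf 1\{v_{m,t}=y\}-q_m(y))_{m,y}$ have mean zero and lie in a space of dimension $r=M(\ell-1)$. Apply Lemma 2, and subtract the mean of the resulting function. With $y_m=v_{m,t_0}$, we obtain $f_0$ of mean zero such that
$$
\|f_0\|_\infty\le2r,\qquad\|f_0\|_2^2\le r,\qquad\langle f_0,\mathbf 1\{v_m=y_m\}\rangle=1-q_m(y_m)\quad\text{for all }m.
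$$
The function $f=\ell(M+f_0)/(M+\ell-1)$ is bounded uniformly in $n$, and satisfies
$$
\langle f,\mathbf 1\{v_m=y_m\}\rangle=1+o(1),\qquad\|f\|_2^2\le\frac{\ell^2M}{M+\ell-1}.
$$

Fix $\beta>1$. Let $\mu$ be the law under which the $U_t$ are independent Bernoulli$(p+\beta\delta f(t))$ variables. Under $\mu$, each $Z_m(y_m)$ has mean $(\beta+o(1))\delta$ and variance at most $1/(4n)$. Since $n\delta^2\to\infty$, the code errs with $\mu$-probability $1-o(1)$.

A Taylor expansion gives $D(\mu\|P_U^{\otimes n})\le(\beta^2E_M+o(1))n\delta^2$ nats. Data processing, applied to the error event of an optimal code, yields
$$
(1-o(1))\ln\frac1{\epsilon_n^*(M)}\le(\beta^2E_M+o(1))n\delta^2+\ln2.
$$
Letting $\beta\downarrow1$ proves the limit. The statement about $\mathsf R$ follows because $E_M$ is strictly increasing in $M$. ∎

## Appendix: Proof of the technical lemmas

*Proof of Lemma 2.* We reweight the vectors to cap their leverage scores, an idea used in [18]. For $\alpha>0$ and $w\in(0,1]^N$, put
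$$
G_w=\alpha I+\frac1N\sum_tw_tx_tx_t^\top.
$$
The function $\ln\det G_w-\frac rN\sum_t\ln w_t$ tends to infinity when any weight tends to zero, so it has a minimizer $w$. Write $G=G_w$ and $\rho_t=w_tx_t^\top G^{-1}x_t$.

The first-order conditions give $\rho_t\le r$, with equality whenever $w_t<1$. On the other hand,
$$
\frac1N\sum_t\rho_t=r-\alpha\operatorname{tr}G^{-1}<r.
$$
Hence $w_{t_0}=1$ for some $t_0$.

Put $y=G^{-1}x_{t_0}$ and $f(t)=w_tx_t^\top y$, so that $y^\top Gy=\rho_{t_0}\le r$. The Cauchy–Schwarz inequality gives $|f(t)|\le\sqrt{w_t\rho_t\rho_{t_0}}\le r$. Since $w_t^2\le w_t$, we also have $\|f\|_2^2\le y^\top Gy\le r$. Finally,
$$
\frac1N\sum_tf(t)x_t=x_{t_0}-\alpha y,\qquad|\alpha y|^2\le\alpha\,y^\top Gy\le\alpha r.
$$
Let $\alpha\to0$ along a sequence on which $t_0$ is constant and $f$ converges. ∎

*Proof of Lemma 3.* We generate $X^N$ in rounds and apply the entropy method of [17] in each round.

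Call $t$ *active* if the current distribution $p_t$ is not a point mass. For active $t$, let $j,j'$ be the first two letters of its support, and put
$$
h_t=\min\{p_t(j),p_t(j')\}\,(\mathbf e_j-\mathbf e_{j'}).
$$
Otherwise put $h_t=0$. One round replaces $p_t$ by $p_t+\frac12(\sigma_t-\sigma_t')h_t$, with fresh independent uniform signs $\sigma_t,\sigma_t'$. The coordinates evolve as independent martingales. After any fixed number of rounds, sampling each $X_t$ from the current $p_t$ therefore gives the original product law.

The quantity $W=\sum_t(|\operatorname{supp}p_t|-1)$ never increases, and the number of active coordinates lies between $W/2$ and $W$. Let $\theta=15/16$ and $w_i=2N\theta^i$, so that initially $W\le w_0$. We analyze round $i\ge0$ conditionally on a past with $W\le w_i$.

First, we bound the probability that $W>w_{i+1}$ after the round. This can only happen if $W>w_{i+1}$ before it. Each of the $a\ge W/2$ active coordinates independently loses a letter with probability at least $1/4$. By Hoeffding's inequality, fewer than $a/8$ do so with probability at most $e^{-a/32}\le e^{-w_{i+1}/64}$. Outside this event, $W$ decreases by at least $W/16$, and so ends at most $w_{i+1}$.

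Second, we control the changes in the sums over the sets $B_m$. For $s_i>0$, let $Y_{m,j}(\sigma)$ be the integer nearest to
$$
\frac1{s_i\sqrt{w_i}}\sum_{t\in B_m}\sigma_th_t(j).
$$
Hoeffding's inequality gives $\mathbb P[Y_{m,j}=z]\le e^{-s_i^2z^2/8}$ for $z\ne0$. Use $-x\ln x\le\sqrt x$ for these values and $-x\ln x\le1-x$ for $z=0$. The entropy in nats then satisfies
$$
H(Y_{m,j})\le2\sum_{z\ne0}e^{-s_i^2z^2/16}\le K_1s_i^{-4},
$$
with $K_1$ absolute. Take $s_i=s\theta^{-i/4}$, where the absolute constant $s$ satisfies $3K_1s^{-4}\le\theta/64$. The whole vector $Y=(Y_{m,j})$ then has entropy at most
$$
H_i\triangleq L\theta^{i+1}/64\le w_{i+1}/128.
$$
By Jensen's inequality, $Y(\sigma)=Y(\sigma')$ with probability at least $e^{-H_i}$. On this event, every sum $\sum_{t\in B_m}p_t(j)$ changes by at most $s_i\sqrt{w_i}/2\le s\sqrt N\,\theta^{i/4}$.

Call round $i$ *successful* if $Y(\sigma)=Y(\sigma')$ and $W\le w_{i+1}$ afterwards. Its conditional probability of success is at least
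$$
e^{-H_i}-e^{-w_{i+1}/64}\ge e^{-H_i}\big(1-e^{-w_{i+1}/128}\big).
$$
Run $J$ rounds, where $J$ is the first index with $w_J\le\sqrt N$. Then $w_J\ge\theta$ and $\sum_iH_i\le L/4$. All rounds succeed with probability at least
$$
e^{-L/4}\prod_{j\ge0}\big(1-e^{-\theta^{1-j}/128}\big),
$$
and the infinite product is a positive absolute constant.

On this event, each sum has moved by at most $s\sqrt N/(1-\theta^{1/4})$ in total. At most $\sqrt N$ coordinates remain active, so the final sampling adds at most $\sqrt N$. Since $L\ge1$, the lemma follows for a sufficiently large absolute constant $K$. ∎
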